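\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{geometry}
\usepackage[colorlinks, citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title[Exact termination of the GRABP method]
{Exact termination of the greedy randomized average block projection method on Gaussian linear feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The greedy randomized average block projection (GRABP) method solves $m$ linear inequalities in $n$ unknowns with either a constant or an adaptive stepsize. Its known convergence factors give the two stepsizes the same optimal value and favor the relaxation parameter $w=1$. In experiments, however, the over-relaxed adaptive stepsize is much faster. We show that the two stepsizes behave qualitatively differently on Gaussian systems with a planted interior point and $m\gg n$. For every fixed $w\in(1,2)$, the adaptive method reaches an \emph{exactly} feasible point in $O(\log R+\log m\log n)$ iterations, where $R$ bounds the initial distance. The constant stepsize never reaches the feasible region, and it eventually needs nearly $m/n$ iterations per digit. For Gaussian matrices with $m\ll n$, we prove that the largest number of adaptive iterations, over all right-hand sides and initial points, is of order exactly $\log^2m$.
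\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model and Notation}
We study the linear feasibility problem
\begin{equation}\label{lfp}
Ax\le b,
\end{equation}
where $A\in\R^{m\times n}$ has independent standard normal entries. Its feasible region is $S=\{x\mid Ax\le b\}$. Our main interest is the \emph{planted model}
\begin{equation}\label{planted}
b=Ax^*+s,\qquad s\in[1,\Lambda]^m,\qquad \|x^0-x^*\|\le R,\qquad R\ge3,
\end{equation}
with $m\gg n$. The vectors $x^*$ and $s$ and the initial point $x^0$ are deterministic, or independent of $A$. Up to scaling, the dense test problems of Zhu, Lei, and Xie \cite{ZLX} have this form, with $\Lambda=10$ and $R=O(\sqrt n)$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[m]=\{1,\dots,m\}$. The rows of $A$ are $a_i^\top$, and $A_J$ is the submatrix with rows in $J$. The vector $u_J$ agrees with $u$ on $J$ and vanishes elsewhere. Positive parts, absolute values and inequalities of vectors are entrywise. We put
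$$
r(x)=(Ax-b)_+,\quad J(x)=\supp r(x),\quad G=\tfrac1nAA^\top,\quad \ell=\log\tfrac mn,\quad \varphi(p)=p\log\tfrac{em}{p}.
$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\Lambda$, the number of blocks, the stepsize parameter, and any constants in the hypotheses of the statement at hand. We write $f\asymp g$ if $cg\le f\le Cg$.

\subsection{The relaxation method and finite termination}
The relaxation method \cite{Agmon,MS} multiplies the projection step onto a violated halfspace by a parameter $w\in(0,2]$. Motzkin and Schoenberg \cite{MS} proved that it terminates for $w=2$ when $S$ has interior points. Goffin \cite{Goffin80} extended this to an interval of values of $w$ determined by a condition number of $S$, and to all $w\in[1,2]$ for obtuse polyhedra. In the worst case the method takes exponential time \cite{Goffin82}. Randomized versions converge linearly in expectation \cite{LL,DHN}. De Loera, Haddock, and Needell \cite{DHN} also observed that $w>1$ works best on Gaussian systems.

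Termination can be forced by changing the iteration, for example by tightening the constraints or by using nonsummable extra steps; see \cite{KRZ,PACA,BT,GBH} for recent results. Here the iteration is left unchanged, and it uses no information about the slack $s$.

\subsection{Greedy and average block methods}
Zhu, Lei, and Xie \cite{ZLX} combined the greedy criterion of Bai and Wu \cite{BW} with the averaged blocks of Necoara \cite{Nec19,Nec22}. The resulting GRABP method has a version with constant stepsize (GRABP-c) and a version with adaptive stepsize (GRABP-a). The adaptive step is a relaxed Polyak step \cite{Polyak} for the norm of the block residual. It is also a relaxed projection onto a surrogate constraint \cite{YM,Kiwiel}; see \cite{ZCWZ} for a recent extension.

The convergence factors proved in \cite{ZLX} for the two versions are
\begin{equation}\label{old}
1-\frac{2\alpha-\alpha^2\zeta}{H^2\|A\|_F^2}\qquad\text{and}\qquad 1-\frac{2w-w^2}{\zeta H^2\|A\|_F^2},
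\end{equation}
where $H$ is the Hoffman constant and $\alpha,\zeta,w$ are defined in Section \ref{sec2}. These factors have the same minimum, and the second is smallest at $w=1$. Yet on the dense random problems of \cite{ZLX}, GRABP-a with $w=1.95$ takes at least ten times fewer iterations than GRABP-c, and it also beats $w=1$.

\subsection{Random linear inequalities}
When all slacks equal one and $m/n\to\infty$, Bakhshi, Ostrowski, and Tikhomirov \cite{BOT} showed that $S$ extends to about $(2\ell)^{-1/2}$ in a fixed direction. Their proof repairs a point on a ray by a block Kaczmarz procedure designed for that purpose; see also \cite{AVZ}. We borrow the idea of comparing points with a ray. Gradient descent on the squared residual has been studied for the related random perceptron in statistical physics \cite{HI}.

\subsection{Our contribution}
We ask whether the GRABP iterates actually enter $S$, and how soon. For a fixed number of blocks and any probability strategy, the following hold with high probability.
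\begin{enumerate}
\item In the planted model with $m\gg n$, GRABP-a enters $S$ within $O(\log R+\log m\log n)$ iterations for every fixed $w\in(1,2)$ (Theorem \ref{tall}). For $w<1$ it never enters $S$, so the threshold is $w=1$.
\item In the same model GRABP-c never enters $S$. Near $S$ its convergence factor is at least $1-Cn\ell/m$ (Theorem \ref{constant}).
\item For $m\le cn$ and $w\in(1,2)$, the worst-case number of GRABP-a iterations over all $b$ and $x^0$ is $\Theta(\log^2m)$ (Theorem \ref{fat}).
\end{enumerate}
To our knowledge, these are the first polylogarithmic bounds for exact termination of an unmodified relaxed projection method on Gaussian systems. Good conditioning alone does not give such bounds (Remark \ref{chain}).

The mechanism is as follows. Near the end of a run, an over-relaxed step gives slack to the constraints that it uses, and the steps shrink quickly. A constraint can then return only if no large earlier step pushed the iterate away from it. This forces many inner products to have the same sign. Gaussian matrices have no large patterns of this kind, much as random graphs have no large cliques.

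\subsection{Organization}
Section \ref{sec2} recalls the method, and Section \ref{sec3} contains the theorems and their proofs. Section \ref{sec4} compares them with published experiments. Section \ref{sec5} lists what remains open.

\section{The greedy randomized average block projection method}\label{sec2}

Algorithm \ref{alg} is the method of \cite{ZLX}, run until it finds a feasible point.

\begin{algorithm}
\caption{(The GRABP method)}\label{alg}
Given $A$, $b$, $x^0$ and a partition of $[m]$ into $t$ blocks, repeat for $k=0,1,\dots$
\begin{enumerate}
\item[1:] Stop if $x^k\in S$.
\item[2:] Let $\mathcal U_k$ consist of the blocks $\I$ with
$$
\frac{\|r_\I(x^k)\|^2}{\|A_\I\|_F^2}\ge\frac12\max_{\I'}\frac{\|r_{\I'}(x^k)\|^2}{\|A_{\I'}\|_F^2}+\frac12\frac{\|r(x^k)\|^2}{\|A\|_F^2}.
$$
\item[3:] Draw $\I\in\mathcal U_k$ and set $x^{k+1}=x^k-\alpha_kA^\top r_\I(x^k)/\|A_\I\|_F^2$.
\end{enumerate}
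\end{algorithm}

\noindent\textbf{Row partition.}
The number $t$ is fixed. The partition is independent of $A$, and every block has at least $m/(2t)$ rows. This includes the random partition of \cite{ZLX}.

\noindent\textbf{Probability strategy.}
A \emph{run} is a sequence obtained from arbitrary choices $\I\in\mathcal U_k$. Its \emph{length} is $N=\inf\{k\mid x^k\in S\}$. Our upper bounds hold for all runs at once. If $\frac23n|\I|\le\|A_\I\|_F^2\le\frac43n|\I|$ for all blocks, then every selected block satisfies
\begin{equation}\label{greedy}
\|r_\I(x^k)\|^2\ge\|r(x^k)\|^2/(4t),
\end{equation}
because the maximum in step 2 is at least $\|r(x^k)\|^2/\|A\|_F^2$.

\noindent\textbf{The choices of stepsize.}
Let $\zeta=\max_\I\|A_\I\|^2/\|A_\I\|_F^2$. GRABP-c uses $\alpha_k=\alpha=\bar\alpha/\zeta$ with $\bar\alpha\in(0,2)$. GRABP-a has a parameter $w\in(0,2)$, and its step can be written as
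\begin{equation}\label{step}
x^{k+1}=x^k-\tfrac1nA^\top\lambda^k,\qquad \lambda^k=\beta_kr_\I(x^k),\qquad
\beta_k=\frac{wn\|r_\I(x^k)\|^2}{\|A^\top r_\I(x^k)\|^2}.
\end{equation}
We set $\lambda^k=0$ and $x^k=x^N$ for $k\ge N$. The slack vectors $\sigma^k=b-Ax^k$ satisfy
\begin{equation}\label{slack}
\sigma^{k+1}=\sigma^k+G\lambda^k,\qquad \beta_k\langle\lambda^k,G\lambda^k\rangle=w\|\lambda^k\|^2.
\end{equation}

For $z\in S$ we have $\langle A^\top r_\I(x),x-z\rangle\ge\|r_\I(x)\|^2$. This gives the standard inequalities
\begin{gather}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tfrac{2-w}{w}\|x^{k+1}-x^k\|^2,\label{fejer}\\
w\|r_\I(x^k)\|/\|A_{J(x^k)}\|\le\|x^{k+1}-x^k\|\le w\dist(x^k,S).\label{length}
\end{gather}
By \eqref{length}, a run with $w<1$ that starts outside $S$ never enters $S$. We also note that, for all $x$ and $z$,
\begin{equation}\label{res}
\|r(x)\|\le\|r(z)\|+\|A_{J(x)}\|\|x-z\|,\qquad\text{so}\qquad\|r(x)\|\le\|A_{J(x)}\|\dist(x,S).
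\end{equation}

\section{Convergence analysis}\label{sec3}

From now on $w\in(1,2)$ is fixed and $m$ is larger than a constant. Runs are runs of GRABP-a, except in Section \ref{secc}.

We use four standard facts, all of which can be found in \cite{Ver}.
\begin{itemize}
\item If $X$ is a $p\times q$ standard Gaussian matrix, then with probability at least $1-2e^{-u^2/2}$,
\begin{equation}\label{DS}
\big|\|X^\top\mu\|-\sqrt q\big|\le\sqrt p+u\quad\text{for all unit vectors }\mu.
\end{equation}
\item A $1$-Lipschitz function of a standard Gaussian vector falls $u$ below its mean with probability at most $e^{-u^2/2}$.
\item (Bernstein) For $\epsilon\le1$, a sum of at most $m$ independent variables with bounded subexponential norms deviates from its mean by $\epsilon m$ with probability at most $2e^{-c\epsilon^2m}$.
\item For $\epsilon\le1$, the unit sphere of $\R^p$ has an $\epsilon$-net of size at most $(3/\epsilon)^p$.
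\end{itemize}
Take $u=2\sqrt{\varphi(p)}$ in \eqref{DS} and sum over the at most $e^{\varphi(p)}$ sets of $p$ rows. Together with a chi-square tail bound, this shows that with probability at least $1-C/m$,
\begin{equation}\label{rip}
\big|\|A^\top\mu\|-\sqrt n\big|\le3\sqrt{\varphi(|\supp\mu|)},\qquad
\Big|\frac{\|A_\I\|_F^2}{n|\I|}-1\Big|\le m^{-1/4}
\end{equation}
for all unit vectors $\mu$ and all blocks $\I$. On this event \eqref{greedy} holds.

\subsection{A criterion for termination}
The first lemma rules out long sign patterns.

\begin{lemma}\label{sign}
For $K\ge1$ there is an integer $L\le C\log m$ such that the following holds with probability at least $1-C/m$. Let $F,D\subset[m]$ be disjoint, with $|D|\le2t|F|$ and $\frac12I\preceq G_{DD}\preceq(K^2+2)I$. Let $\mu^1,\dots,\mu^L$ be unit vectors with pairwise disjoint supports in $D$. Then
$$
\max_{q\le L}\big\|((G\mu^q)_F)_+\big\|\ge\tfrac1{16}\sqrt{|F|/n}.
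$$
\end{lemma}

\begin{proof}
First fix $F$, $D$ and the vectors $\mu^q$, and put $p=|F|$. Condition on a value of $A_D$ for which the bounds on $G_{DD}$ hold. The vectors $z^q=A^\top\mu^q/\sqrt n$ satisfy $\|z^q\|^2\ge\frac12$. Since the $\mu^q$ are orthonormal, the matrix with columns $z^q$ has squared norm at most $K^2+2$. Hence
$$
Y=\sum_{i\in F}\sum_{q\le L}\langle a_i,z^q\rangle_+
$$
has mean at least $pL/4$, and it is a $\sqrt{pL(K^2+2)}$-Lipschitz function of $A_F$. Therefore
\begin{equation}\label{tail}
\Pr(Y\le pL/8)\le\exp\Big(-\frac{pL}{128(K^2+2)}\Big).
\end{equation}
If $Y>pL/8$, then $\|(A_Fz^q)_+\|\ge\sqrt p/8$ for some $q$.

We may assume $L\le m$, since otherwise there is nothing to prove. Take an $m^{-3}/16$-net of the unit sphere of each possible support. For a given $p$, the number of choices of $F$, $D$, the supports and the net points is at most $m^p(3m^2)^{2tp}(48m^3)^{2tp}$. If $L=\lceil C\log m\rceil$ with $C$ large, the sum of \eqref{tail} over all these choices and all $p$ is at most $1/m$.

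By Chebyshev's inequality, with probability at least $1-m^{-2}$ we have $\sqrt n|G_{ij}|\le m^2$ for all $i\ne j$. Replacing $\mu^q$ by a nearest net point then changes $A_Fz^q$ by at most $1/16$ in norm. As $\sqrt p/8-1/16\ge\sqrt p/16$, the lemma follows.
\end{proof}

The next lemma is deterministic and is the core of the paper.

\begin{lemma}\label{finish}
For $K\ge1$ there is $\varepsilon=\varepsilon(w,t,K)>0$ with the following property. Suppose that $A$ satisfies the conclusion of Lemma \ref{sign}. Consider a run, let $V=\bigcup_k\supp\lambda^k$, and assume:
\begin{enumerate}
\item[(H1)] $\sum_{j\ge k}\|\lambda^j\|\le K\|\lambda^k\|$ for all $k$;
\item[(H2)] $|V|\le n$ and $G_{VV}=I+\gamma\gamma^\top+E$, where $\gamma\ge0$, $\|\gamma\|\le K$, and
$$\|E_{UU}\|^2\le\varepsilon\sqrt{|U|/n}\quad\text{for all }U\subset V.$$
\end{enumerate}
Then $N\le C\log m\,\log(2+|V|)$.
\end{lemma}

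\begin{proof}
All vectors are restricted to $V$, and the constants $C$ do not depend on $\varepsilon$. Put $\delta=\sqrt\varepsilon\le\frac13$, so that $\|E\|\le\delta$. By \eqref{slack}, $\beta_k\le w/(1-\delta)\le3$. Define $c_w=(w-1)/(w+1)$, $B=\gamma\gamma^\top+E$, and
$$
V_k=\bigcup_{j\ge k}\supp\lambda^j,\qquad D_k=V_k\setminus V_{k+1},\qquad f^k=\sum_{j\ge k}|E\lambda^j|.
$$
Thus $D_k$ consists of the rows used for the last time at step $k$, and these sets are disjoint. Since $\gamma$ and the $\lambda^j$ are nonnegative,
\begin{equation}\label{env}
\sum_{k\le j<l}G\lambda^j\ \ge\sum_{k\le j<l}B\lambda^j\ \ge-f^k\qquad(l\ge k).
\end{equation}
Call step $k<N$ \emph{long} if $\beta_k\ge(1+w)/2$, and \emph{short} otherwise.

\smallskip
\noindent\emph{Step 1. There are at most $C$ short steps.}
Let step $k$ be short. By homogeneity assume that $\lambda=\lambda^k$ has norm one, and put $u=\langle\gamma,\lambda\rangle\le K$. By \eqref{slack}, $\langle\lambda,G\lambda\rangle=w/\beta_k>1+c_w$, so $u^2\ge c_w-\delta$. Since $\sigma^k=-\lambda/\beta_k$ on $\supp\lambda$,
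$$
\langle\lambda,\sigma^{k+1}\rangle=(1-\tfrac1w)\langle\lambda,G\lambda\rangle\ge(1-\tfrac1w)(1+u^2-\delta).
$$
We bound the left side from above by splitting $\lambda=\lambda_{D_k}+\lambda_{V_{k+1}}$. Using $1/\beta_k\ge(1-\delta)/w$, we get
$$
\langle\lambda_{D_k},\sigma^{k+1}\rangle=(1-\tfrac1{\beta_k})\|\lambda_{D_k}\|^2+u\langle\gamma,\lambda_{D_k}\rangle+\langle\lambda_{D_k},E\lambda\rangle
\le1-\tfrac1w+K\|\gamma_{D_k}\|+2\delta.
$$
Each $i\in V_{k+1}$ has $\sigma_i^l<0$ for some $l>k$, so $\sigma_i^{k+1}\le f_i^{k+1}$ by \eqref{env}. By (H1), $\langle\lambda_{V_{k+1}},\sigma^{k+1}\rangle\le K\delta$. For small $\varepsilon$, these estimates give
$$
K\|\gamma_{D_k}\|\ge(1-\tfrac1w)u^2-(K+3)\delta\ge c_w^2/2.
$$
As $\sum_k\|\gamma_{D_k}\|^2\le K^2$, there are at most $4K^4/c_w^4$ short steps.

\smallskip
\noindent\emph{Step 2. Long steps produce a sign pattern.}
Let step $k$ be long and use the block $\I$. For $i\in\I$, either $\sigma_i^k\ge0=\lambda_i^k$ or $\sigma_i^k=-\lambda_i^k/\beta_k$. In both cases $\sigma_i^k+\lambda_i^k\ge c_w\lambda_i^k$. Suppose that also $i\in V_{k+1}$, and let $l>k$ be the first later time with $\lambda_i^l>0$. Then $\sigma_i^l\le-\lambda_i^l/3$, and \eqref{slack} gives
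\begin{equation}\label{return}
c_w\lambda_i^k+\tfrac13\lambda_i^l+\sum_{k\le j<l}(B\lambda^j)_i\le0.
\end{equation}

Let $k'$ and $k''$ be the next two times at which $\I$ is selected. For $U\subset V$, put $\delta_U=\delta(|U|/n)^{1/4}$, so that $\|E_{UU}\|\le\delta_U\le\delta$. Call $k$ \emph{$U$-regular} if $k''$ exists, the steps $k,\dots,k''$ are long, and $\lambda^k,\dots,\lambda^{k''}$ are supported in $U$. For such $k$ set
$$
\nu=\sum_{k\le j<k'}\lambda^j,\qquad \mu=\sum_{k\le j<k'}\lambda^j_{D_j}.
$$
We claim that $\mu\ne0$ and
\begin{equation}\label{pattern}
\|((G\mu)_F)_+\|\le C\delta_U^2\|\mu\|\qquad\text{for every }F\subset U\cap\I\cap V_{k'}.
\end{equation}

For $i\in\supp\lambda^{k'}$, inequality \eqref{return} holds with $l=k'$ and gives $\lambda_i^{k'}\le3\sum_{k\le j<k'}|E\lambda^j|_i$. The same reasoning applies to $k'$ and $k''$. By (H1),
\begin{equation}\label{shrink}
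\|\lambda^{k'}\|\le3K\delta_U\|\lambda^k\|,\qquad\|\lambda^{k''}\|\le3K\delta_U\|\lambda^{k'}\|.
\end{equation}
For $k\le j\le k'$, split the sum defining $f^j$ at $k''$. Since $\|\lambda^{k'}\|\le K\|\lambda^j\|$, we obtain
\begin{equation}\label{fbound}
\|f_U^j\|\le K\delta_U\|\lambda^j\|+K\delta\|\lambda^{k''}\|\le C\delta_U\|\lambda^j\|.
\end{equation}
Applying \eqref{return} and \eqref{env} at time $j$ gives $c_w\lambda^j_{V_{j+1}}\le f^j_U$. Summing over $k\le j<k'$, we find
\begin{equation}\label{numu}
\nu-\mu\ge0,\qquad\|\nu-\mu\|\le C\delta_U\|\lambda^k\|.
\end{equation}
Since $\nu\ge\lambda^k\ge0$, it follows that $\|\mu\|\ge\|\lambda^k\|/2$ for small $\varepsilon$.

Now let $i\in F$. Then $\mu_i=0$, and $l\ge k'$ in \eqref{return}. By \eqref{return} and \eqref{env}, $(B\nu)_i\le f_i^{k'}$. Hence
$$
(G\mu)_i=(B\nu)_i-(B(\nu-\mu))_i\le f_i^{k'}+|E(\nu-\mu)|_i.
$$
Together with \eqref{shrink}--\eqref{numu}, this proves \eqref{pattern}.

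\smallskip
\noindent\emph{Step 3. Counting.}
The \emph{level} of a block $\I$ at time $k$ is $\lceil\log_2(1+|\I\cap V_k|)\rceil$. It is nonincreasing in $k$. By Step 1, the long steps can be divided into at most $C\log(2+|V|)$ intervals of consecutive times on which all levels are constant. Fix such an interval, with first time $k_0$. Order the blocks $\I_1,\dots,\I_t$ by nonincreasing level, and let $n_j$ be the number of times that $\I_j$ is selected in the interval.

Fix $j$ and put $U=V_{k_0}\cap(\I_j\cup\dots\cup\I_t)$. Suppose that $\I_j$ is selected at $U$-regular times $k_1<\dots<k_L$ in the interval, with $k_L''$ also in the interval. The set $F=\I_j\cap V_{k_L''}$ is nonempty, and $|U|\le2t|F|$ because the levels are constant. The $L$ vectors $\mu$ from Step 2 have disjoint supports in $D=U\setminus F$. Moreover, $G_{DD}$ satisfies the bounds in Lemma \ref{sign}. Since $\delta_U^2\le\varepsilon\sqrt{2t|F|/n}$, inequality \eqref{pattern} contradicts that lemma for small $\varepsilon$.

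A selection of one of $\I_1,\dots,\I_{j-1}$ lies in at most two of the ranges $[k,k'']$ belonging to $\I_j$. After discarding also the last two selections of $\I_j$, we conclude that
$$
n_j\le L+1+2(n_1+\dots+n_{j-1}).
$$
By induction on $j$, the interval has at most $3^t(L+1)$ steps.
\end{proof}

Condition (H1) will come from the following form of the usual linear convergence argument.

\begin{lemma}\label{linear}
Suppose that a run satisfies \eqref{greedy}, $\|A_{J(x^k)}\|\le K_0\sqrt n$, and $\dist(x^k,S)\le K_0\|r(x^k)\|/\sqrt n$ for all $k$. Then $\dist(x^{k+1},S)\le(1-c)\dist(x^k,S)$, and {\rm(H1)} holds with $K=K(w,t,K_0)$.
\end{lemma}

\begin{proof}
By \eqref{greedy}, \eqref{length} and \eqref{res}, we have $\|r_\I(x^k)\|/\sqrt n\asymp\|x^{k+1}-x^k\|\asymp\dist(x^k,S)$. The contraction follows from \eqref{fejer}. By \eqref{step},
$$
\|\lambda^k\|=\frac{n\|x^{k+1}-x^k\|^2}{w\|r_\I(x^k)\|}\asymp\sqrt n\,\dist(x^k,S),
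$$
and summing a geometric series gives (H1).
\end{proof}

\subsection{Underdetermined systems}
For $m\ll n$, Lemma \ref{finish} applies from the first iteration, and its bound is sharp.

\begin{theorem}\label{fat}
Fix $t$ and $w\in(1,2)$. There are $c,C>0$ such that, if $m\le cn$, then with probability at least $1-Cm^{-1/20}$,
$$
c\log^2m\le\sup N\le C\log^2m,
$$
where the supremum is over all $b\in\R^m$, all $x^0\in\R^n$ and all runs of GRABP-a.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By \eqref{rip} and $\varphi(p)\le2\sqrt{pm}$, every $U\subset[m]$ satisfies
$$
\|G_{UU}-I\|^2\le C\varphi(|U|)/n\le C\sqrt{m/n}\,\sqrt{|U|/n}.
$$
In particular $\frac12I\preceq G\preceq2I$. The point $x-A^\top(AA^\top)^{-1}r(x)$ is feasible, so Lemma \ref{linear} applies with $K_0=2$. Condition (H2) holds with $\gamma=0$ when $m/n$ is small. Now apply Lemma \ref{finish}.

\emph{Lower bound.} We build a sign pattern inside one block. Let $L_0=\frac1{10}\log m$ and $M_0=\lceil\sqrt m\rceil$. Start with a set $F$ consisting of one row. While $p=|F|\le m^{1/10}$, perform the following round. Put $q=\lceil p/L_0\rceil\le p$, and reveal $q$ disjoint pools of $M_0$ new rows each. Find a set $D$ with one row from each pool such that
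\begin{equation}\label{neg}
(G\mathbf 1_D)_i<0\qquad\text{for all }i\in F,
\end{equation}
and replace $F$ by $F\cup D$. Here $\mathbf 1_D$ is the indicator vector of $D$.

The rounds use $O(m^{3/5})$ rows in total. Each round multiplies $p$ by at least $1+1/L_0$, and it multiplies $p+L_0$ by at most $1+1/L_0$. So if all rounds succeed, their number is of order $\log^2m$.

By \eqref{rip}, all entries of $G-I$ are $O(\sqrt{(\log m)/m})$. Condition on the rows revealed before a round, and suppose that $G_{FF}$ obeys this bound. For the $qM_0$ new rows, the vectors $A_Fa_j/\sqrt n$ are independent with law $\mathcal N(0,G_{FF})$. Their joint relative entropy with respect to standard Gaussian vectors is at most
$$qM_0\|G_{FF}-I\|_F^2\le Cm^{-1/5}\log m.$$
By Pinsker's inequality, we may treat them as standard Gaussian at a cost of $Cm^{-1/10}\sqrt{\log m}$ in probability.

Let $Z$ count the sets $D$ that satisfy \eqref{neg}. Each set does so with probability $2^{-p}$. Two sets with $j$ common rows both do so with probability
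$$
\Big(\frac14+\frac{\arcsin(j/q)}{2\pi}\Big)^p\le4^{-p}e^{jp/q}\le4^{-p}m^{j/10}.
$$
For two independent uniform choices of $D$, the overlap $j$ is binomial with parameters $q$ and $1/M_0$. Thus
$$
\E Z^2/(\E Z)^2\le(1+m^{1/10}/M_0)^q\le\exp(m^{-3/10}),
$$
and $\Pr(Z=0)\le Cm^{-3/10}$. Hence all rounds succeed with probability at least $1-Cm^{-1/20}$.

List the sets found in reverse order as $D_0,\dots,D_{N_0-1}$, where $N_0\ge c\log^2m$. Then $G\mathbf 1_{D_k}$ is negative on $D_l$ for $l>k$. On $D_k$ itself, its entries are $1+o(1)$. So $\beta_k:=w|D_k|/\langle\mathbf 1_{D_k},G\mathbf 1_{D_k}\rangle=w+o(1)$, and $G\mathbf 1_{D_k}>1/\beta_k$ on $D_k$.

Let $\lambda^k=\theta^k\mathbf 1_{D_k}$ with $\theta>0$ small, and take $x^0=0$. Set
$$
b_i=-\theta^l/\beta_l-\sum_{k<l}(G\lambda^k)_i\qquad(i\in D_l),
$$
and make the other entries of $b$ very large. For $i\in D_l$, the vector $\sigma^j=b+\sum_{k<j}G\lambda^k$ satisfies, as $\theta\to0$,
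$$
\sigma_i^j=\begin{cases}
-\theta^j(G\mathbf 1_{D_j})_i+O(\theta^{j+1})>0,&j<l,\\
-\theta^l/\beta_l,&j=l,\\
\theta^l\big((G\mathbf 1_{D_l})_i-1/\beta_l\big)+O(\theta^{l+1})>0,&j>l.
\end{cases}
$$
Only one block ever has a nonzero residual. By induction, the $\lambda^j$ and $\sigma^j$ are the multipliers and slacks of the run. Its length is $N_0$.
\end{proof}

\begin{remark}\label{chain}
Let $A$ be a deterministic matrix for which $G$ is tridiagonal, with diagonal entries $1$ and off-diagonal entries $-\delta$. Assume $0<\delta<\frac12$ and $w^2\delta^2<w-1$. For $b=(-1,0,\dots,0)^\top$ and $x^0=0$, the iterate $x^k$ with $k<m$ violates only row $k+1$, by $(w\delta)^k$. Thus $N=m$, although the condition number of $A$ can be arbitrarily close to one.
\end{remark}

\subsection{Tall systems with the adaptive stepsize}
We now state the main result.

\begin{theorem}\label{tall}
Fix $t$, $\Lambda$ and $w\in(1,2)$. There are $c,C>0$ such that the following holds in the planted model \eqref{planted} whenever
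$$
Cn(\log R)^5\le m\le n\exp(n^{1/4}).
$$
With probability at least $1-Cn^{-1/2}$, every run of GRABP-a satisfies
$$
N\le C(\log R+\log m\,\log n).
$$
Moreover, there is $k_*\le C(\log R+\ell)$ such that $\dist(x^k,S)\le e^{-c(k-k_*)}$ for all $k\ge k_*$.
\end{theorem}

After a translation we have $x^*=0$ and $b=s$. By enlarging $C$, we may assume that $\ell$ exceeds any given constant. Since $\varphi(p)=p\log(en/p)+p\ell\le n+p\ell$, the event \eqref{rip} gives
\begin{equation}\label{sub}
\|A_J\|^2\le C(n+|J|\ell)\quad\text{for all }J,\qquad\|A\|\le4\sqrt m.
\end{equation}
Let $\xi$ be standard normal and $\Psi(u)=\Pr(\xi>u)$. For $u\ge0$ and fixed $j$, we use the elementary relations
\begin{equation}\label{mills}
-\frac{\Psi'(u)}{\Psi(u)}\asymp1+u,\qquad\E(\xi-u)_+^j\asymp\frac{\Psi(u)}{(1+u)^j},\qquad\E(\xi-u)_+^2=\Psi(u)-u\,\E(\xi-u)_+.
\end{equation}
Define
$$
P_\I(\rho)=\sum_{i\in\I}\Psi(b_i/\rho),\qquad Q_\I(\rho)=\sum_{i\in\I}\E(\rho\xi-b_i)_+^2,\qquad\rho_1=\Lambda\sqrt{10/\ell},
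$$
and let $P=P_{[m]}$. By \eqref{mills}, every block satisfies
\begin{equation}\label{big}
P_\I(\rho)\ge Q_\I(\rho)/\rho^2\ge me^{-\ell/15}\qquad(\rho\ge\rho_1).
\end{equation}

\begin{lemma}\label{global}
Let $C\le\ell\le n^{1/4}$. With probability at least $1-C/n$, the event \eqref{rip} and the following statements hold.
\begin{enumerate}
\item[(a)] For every block $\I$ and every $x$ with $\rho=\|x\|\ge\rho_1$,
$$
\|A^\top r_\I(x)-P_\I(\rho)x\|\le e^{-\ell/3}m\rho,\qquad\big|\|r_\I(x)\|^2-Q_\I(\rho)\big|\le e^{-\ell/3}m\rho^2.
$$
\item[(b)] If $\|x\|\le\rho_1$, then $\dist(x,S)\le C\|r(x)\|/\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For unit vectors $u,z$ and $\tau=1/\rho\in(0,1/\rho_1]$, consider
$$
\sum_{i\in\I}(\langle a_i,u\rangle-\tau b_i)_+\langle a_i,z\rangle\qquad\text{and}\qquad\sum_{i\in\I}(\langle a_i,u\rangle-\tau b_i)_+^2.
$$
The first sum has mean $P_\I(\rho)\langle u,z\rangle$, by Gaussian integration by parts. The second has mean $Q_\I(\rho)/\rho^2$. The means are $Cm$-Lipschitz in $(u,z,\tau)$, and by \eqref{sub} so are the sums. A net of mesh $ce^{-\ell/3}$ in these parameters has at most $e^{Cn\ell}$ points. At each point, Bernstein's inequality bounds the probability of a deviation $\frac12e^{-\ell/3}m$ by $2\exp(-cne^{\ell/3})$. A union bound proves (a).

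(b) Let $q=\lfloor cn/\ell\rfloor$, with $c$ so small that $3\sqrt{\varphi(q)}\le\sqrt n/2$. As in \cite{CRT}, split the coordinates of a vector $\mu$ into groups $T_0,T_1,\dots$ of size $q$, in decreasing order of magnitude. Then $\sum_{j\ge1}\|\mu_{T_j}\|\le\|\mu\|_1/\sqrt q$. Applying \eqref{rip} to each group gives
$$
\sqrt n\|\mu\|\le C\big(\|A^\top\mu\|+\sqrt\ell\,\|\mu\|_1\big).
$$
Let $z$ be the projection of $x$ onto $S$. Then $\|z\|\le\rho_1$, since $0\in S$. Also $x-z=A^\top\mu$ for some $\mu\ge0$ supported on the rows active at $z$. Hence
$$\|\mu\|_1\le\langle\mu,b\rangle=\langle x-z,z\rangle\le\rho_1\|x-z\|,$$
and so $\sqrt n\|\mu\|\le C\|x-z\|$. Finally, $\|x-z\|^2=\langle\mu,Ax-b\rangle\le\|\mu\|\|r(x)\|$.
\end{proof}

We may assume $x^0\ne0$. For $v=\pm x^0/\|x^0\|$, put $g=Av$ and $\hat A=A-gv^\top$. The rows of $\hat A$ are standard Gaussian vectors in $v^\perp$, independent of $g$. The relevant scales for residuals and distances are
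$$
h=\ell^{-1},\qquad d=\ell^{-3/2}.
$$
Let $M\ge1$ be a constant to be chosen, and define $\rho_2$ by $P(\rho_2)=Mn/\ell$. The bound $P(\rho)\le me^{-1/(2\rho^2)}$ and \eqref{big} show that $(3\ell)^{-1/2}\le\rho_2\le\rho_1$ for large $\ell$. On $[\rho_2,\rho_1]$ we therefore have $b_i/\rho\asymp\sqrt\ell$, and \eqref{mills} gives
\begin{equation}\label{logP}
(\log P)'(\rho)\asymp1/d.
\end{equation}
Finally, define
$$
J_\rho=\{i\mid\rho g_i>b_i-h\},\qquad\omega_i=1+\frac{(b_i-\rho_2(g_i)_+)_+}{h},\qquad W(U)=|U|\log\frac{en}{|U|}+\sum_{i\in U}\omega_i.
$$
The weight $\omega_i$ measures how far row $i$ is from being violated on the segment $[0,\rho_2v]$.

\begin{lemma}\label{ray}
With probability at least $1-Cn^{-1/2}$, the following hold for both choices of $v$.
\begin{enumerate}
\item[(a)] For all $\rho\in[\rho_2,\rho_1]$ and all blocks $\I$, with constants independent of $M$,
\begin{gather*}
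|J_\rho|\le CP(\rho),\qquad\|r(\rho v)\|^2\asymp h^2P(\rho),\qquad\|r(\rho v)\|_4^4\le Ch^4P(\rho),\\
\|\hat A_{J_\rho}\|^2\le C(n+P(\rho)),\qquad\|\hat A^\top r_\I(\rho v)\|\le C\sqrt n\,\|r_\I(\rho v)\|.
\end{gather*}
\item[(b)] There is a constant $C_1$ such that $\sum_ie^{-C_1\omega_i}\le CMn/\ell$.
\item[(c)] If $1\le|U|\le n$ and $\mu$ is a unit vector supported in $U$, then
$$\big|\|\hat A^\top\mu\|-\sqrt n\big|\le C\sqrt{W(U)}\qquad\text{and}\qquad\|g_U\|^2\le C\varphi(|U|).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each of $|J_\rho|$, $h^{-2}\|r(\rho v)\|^2$ and $h^{-4}\|r(\rho v)\|_4^4$ is a sum of independent variables. By \eqref{mills}, its mean is of order $P(\rho)$ and its variance is at most $CP(\rho)$. Apply Chebyshev's inequality on a grid of $O(\ell)$ values of $\rho$ with spacing at most $d$. The total failure probability is at most $C\ell^2/n\le Cn^{-1/2}$. The three sums are nondecreasing in $\rho$, so \eqref{logP} extends the bounds to all $\rho$.

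Now condition on $g$. The sets $J_\rho$ are nested, so there are at most $m+1$ of them. Similarly, all the vectors $r_\I(\rho v)$ lie in at most $t(m+1)$ subspaces of the form $\operatorname{span}(g_J,b_J)$. The last two bounds follow from \eqref{DS} with $u=\sqrt n$ and a union bound.

(b) By \eqref{mills}, for $j\ge0$,
$$
\Pr(\omega_i\le1+j)\le2\Psi\big((b_i-jh)_+/\rho_2\big)\le2e^{Cj}\Psi(b_i/\rho_2).
$$
For large $C_1$, the sum in (b) therefore has mean at most $CP(\rho_2)$. Its variance is at most its mean, and Chebyshev's inequality applies.

(c) Condition on a value of $g$ for which (b) holds. For large $\ell$ we then have $\sum_ie^{-C_1\omega_i}\le n$. Apply \eqref{DS} to $\hat A_U$ with $u^2=2(C_1+2)W(U)$. The failure probabilities sum to at most
$$
2\sum_{p\le n}\Big(\frac p{en}\Big)^{2p}\sum_{|U|=p}\prod_{i\in U}e^{-C_1\omega_i}\le2\sum_{p\le n}\Big(\frac p{en}\Big)^{2p}\frac{n^p}{p!}\le\frac Cn.
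$$
The bound on $g_U$ is the first part of \eqref{rip} for the one-column matrix $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tall}]
We work on the events of Lemmas \ref{global} and \ref{ray}, and on that of Lemma \ref{sign} for a constant $K$ found below. Let $y^k$ be the component of $x^k$ orthogonal to $x^0$.

\smallskip
\noindent\emph{Step 1. From radius $R$ to radius $\rho_1$.}
Let $\rho=\|x^k\|\ge\rho_1$. By Lemma \ref{global}(a) and \eqref{big},
\begin{equation}\label{radial}
\|x^{k+1}-(1-w\psi)x^k\|\le e^{-\ell/4}\rho,\qquad\text{where }\psi=\frac{Q_\I(\rho)}{\rho^2P_\I(\rho)}.
\end{equation}
By \eqref{mills}, $c\min(1,\rho^2)\le\psi\le1$ and $\psi\ge1-C/\rho$. Thus $\|x^{k+1}\|\le(1-c\min(1,\rho^2))\rho$. The norm decreases geometrically until it is below $1$, and afterwards $\rho^{-2}$ grows by at least $c$ per step. So the first time $k_1$ with $\|x^{k_1}\|<\rho_1$ is at most $C(\log R+\ell)$.

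Choose a constant $\rho_0\ge1$ such that $|1-w\psi|\ge(w-1)/2$ for $\rho\ge\rho_0$. There are at most $C\log R$ steps with $\rho\ge\rho_0$. By \eqref{radial}, each of them turns the line spanned by the iterate through an angle of at most $Ce^{-\ell/4}$. Each remaining step before $k_1$ increases $\|y^k\|$ by at most $\rho_0e^{-\ell/4}$. Since $\log R\le e^{\ell/5}$,
$$
\|y^{k_1}\|\le Ce^{-\ell/4}(\log R+\ell)\le e^{-\ell/30}.
$$
Fix the sign of $v$ so that $\langle v,x^{k_1}\rangle\ge0$. By \eqref{fejer} with $z=0$, all later iterates have norm below $\rho_1$.

\smallskip
\noindent\emph{Step 2. From radius $\rho_1$ to radius $\rho_2$.}
In this step the constants $c,C$ do not depend on $M$ or on a small constant $c_1\le1$. Suppose that $x^k=\rho v+y$, with $y=y^k$, $\rho\in[\rho_2,\rho_1]$ and $\|y\|\le c_1d$. Write $P=P(\rho)$, so that $P\ge n/\ell$.

Let $X=\{i\mid|\langle a_i,y\rangle|>h\}$. By \eqref{sub}, $|X|\le Cc_1^2(n/\ell+|X|)$. Hence $|X|\le n/\ell$ if $c_1$ is small. Both $r(x^k)$ and $r(\rho v)$ are supported in $J=J_\rho\cup X$. By \eqref{sub} and Lemma \ref{ray}(a),
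$$
\|A_J\|^2\le C\ell P,\qquad\|\hat A_J\|^2\le C(n+P),\qquad\|r(x^k)-r(\rho v)\|\le\|\hat A_J\|\|y\|\le Cc_1h\sqrt P.
$$
Let $\I$ be the selected block and $u=r_\I(\rho v)$. For small $c_1$, \eqref{greedy} now gives $\|r_\I(x^k)\|\asymp\|u\|\asymp h\sqrt P$. By H\"older's inequality, $\|u\|_1\ge\|u\|^3/\|u\|_4^2\ge chP$. Since $g_i\ge1/\rho$ on $\supp u$, we can fix $c_1$ so small that
$$
\langle g,r_\I(x^k)\rangle\ge\|u\|_1/\rho-Cc_1h\sqrt P\,\|A_J\|\ge c\sqrt\ell\,hP.
$$
In the other direction, $\langle g,r_\I(x^k)\rangle\le\|A^\top r_\I(x^k)\|\le C\sqrt\ell\,hP$. Therefore $\beta_k/n\asymp1/(\ell P)$, and the coordinate along $v$ decreases by
$$
\tfrac{\beta_k}n\langle g,r_\I(x^k)\rangle\asymp d.
$$
With $\Gamma_k=\ell P/n\ge M$, the orthogonal component satisfies
$$
\|y^{k+1}\|\le\|y\|+\frac{\beta_k}n\big(\|\hat A_J\|^2\|y\|+C\sqrt n\|u\|\big)\le\Big(1+\frac C\ell+\frac C{\Gamma_k}\Big)\|y\|+\frac{Cd}{\sqrt{\Gamma_k}}.
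$$

There can be at most $C\rho_1/d\le C\ell$ consecutive steps of this kind. Along them $\Gamma_k$ decreases geometrically, by \eqref{logP}. Hence $\sum\Gamma_k^{-1}\le C$ and $\sum\Gamma_k^{-1/2}\le CM^{-1/2}$. By induction from $k_1$, after each such step we have
$$
\|y^{k+1}\|\le C(e^{-\ell/30}+dM^{-1/2})\le c_1d,
$$
provided that first $M$ and then $\ell$ are large. We now fix $M$. There is a time $k_*\in[k_1,k_1+C\ell]$ with
$$
x^{k_*}=\bar\rho v+y^{k_*},\qquad0\le\bar\rho<\rho_2,\qquad\|y^{k_*}\|\le d.
$$

\smallskip
\noindent\emph{Step 3. Short paths violate few rows.}
Let $z^0=\bar\rho v,z^1,\dots$ be any finite or infinite sequence with $\sum_j\|z^{j+1}-z^j\|\le\kappa d$. Put $T=\bigcup_jJ(z^j)$. We claim that
\begin{equation}\label{path}
|T|\le\sum_{i\in T}\omega_i^2\le C_\kappa n/\ell,\qquad\|A_T\|^2\le C_\kappa n.
\end{equation}
For $i\in T$ we have $h(\omega_i-1)\le\sum_j|\langle a_i,z^{j+1}-z^j\rangle|$, because $\bar\rho g_i\le\rho_2(g_i)_+$. The triangle inequality and \eqref{sub} give
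$$
\sum_{i\in T}(\omega_i-1)^2\le\|A_T\|^2\kappa^2d^2/h^2\le C\kappa^2(n/\ell+|T|).
$$
So for a large constant $\Omega=\Omega(\kappa)$, at most $\frac12(n/\ell+|T|)$ rows of $T$ have $\omega_i>\Omega$. By Lemma \ref{ray}(b), at most $Ce^{C_1\Omega}n/\ell$ rows have $\omega_i\le\Omega$. Thus $|T|\le C_\kappa n/\ell$, and \eqref{path} follows.

We use \eqref{path} three times. First apply it to the segment from $\bar\rho v$ to $x^{k_*}$. By \eqref{res} and Lemma \ref{ray}(a),
$$
\|r(x^{k_*})\|\le\|r(\rho_2v)\|+C\sqrt n\,d\le C\sqrt n\,d.
$$
Lemma \ref{global}(b) gives $\dist(x^{k_*},S)\le Cd$. By \eqref{fejer}, every later iterate is within $Cd$ of $\bar\rho v$.

Next apply \eqref{path} to the segment from $\bar\rho v$ to $x^k$, for each $k\ge k_*$. This gives $\|A_{J(x^k)}\|\le C\sqrt n$. Hence Lemma \ref{linear} applies to the run started at $k_*$. It yields (H1) and the linear convergence stated in the theorem.

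By \eqref{length}, the whole path $\bar\rho v,x^{k_*},x^{k_*+1},\dots$ now has length at most $Cd$. A third application shows that \eqref{path} holds for $V=\bigcup_{k\ge k_*}\supp\lambda^k$ in place of $T$.

\smallskip
\noindent\emph{Step 4. Termination.}
We have $|V|\le Cn/\ell\le n$ and $nG=gg^\top+\hat A\hat A^\top$. Set $\gamma=(g_V)_+/\sqrt n$ and $E=G_{VV}-I-\gamma\gamma^\top$. Then $\|\gamma\|\le\|A_V\|/\sqrt n\le C$. Together with (H1), this determines a constant $K$ independent of $\ell$.

Let $U\subset V$ and $p=|U|\ge1$. By \eqref{path} and the Cauchy--Schwarz inequality,
$$
W(U)\le p\log(en/p)+C\sqrt{pn/\ell}\le C\frac{\log\ell}{\sqrt\ell}\sqrt{pn}\le n.
$$
Lemma \ref{ray}(c) gives $\|\frac1n\hat A_U\hat A_U^\top-I\|\le C\sqrt{W(U)/n}$.

It remains to account for $U^-=\{i\in U\mid g_i<0\}$. These rows have $\omega_i\ge\ell$, so $\|g_{U^-}\|^2\le C\varphi(|U^-|)\le CW(U)$. Replacing $g_U$ by $(g_U)_+$ therefore changes $g_Ug_U^\top/n$ by at most $2\|g_U\|\|g_{U^-}\|/n\le C\sqrt{W(U)/n}$ in norm. Altogether,
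$$
\|E_{UU}\|^2\le C\frac{W(U)}n\le C\frac{\log\ell}{\sqrt\ell}\sqrt{\frac pn}.
$$
This is (H2) once $\ell$ is large. Lemma \ref{finish} gives $N\le k_*+C\log m\log n$.
\end{proof}

\subsection{Tall systems with the constant stepsize}\label{secc}
On the same systems, GRABP-c behaves differently.

\begin{theorem}\label{constant}
Fix $t$, $\Lambda$ and $\bar\alpha\in(0,2)$. There is $C>0$ such that the following holds in the planted model when $Cn\le m\le n\exp(n^{1/4})$. With probability at least $1-C/n$, no run of GRABP-c that starts outside $S$ ever enters $S$. Moreover, whenever $x^k$ is close enough to $S$,
$$
\dist(x^{k+1},S)\ge\Big(1-\frac{Cn\ell}m\Big)\dist(x^k,S).
$$
\end{theorem}

\begin{proof}
We work on the event of Lemma \ref{global}. A step has the form $x^{k+1}=x^k-\eta A^\top r_\I(x^k)$, where
$$
\eta\le\frac{\bar\alpha}{\|A_\I\|^2}\le\frac{\bar\alpha n}{\|A_\I\|_F^2}\le\frac{\bar\alpha}{(1-m^{-1/4})|\I|}\le\frac Cm.
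$$
By \eqref{res},
\begin{equation}\label{slow}
\dist(x^{k+1},S)\ge\big(1-\eta\|A_{J(x^k)}\|^2\big)\dist(x^k,S).
\end{equation}

Suppose that $x^k\notin S$ and $x^{k+1}\in S$. By Lemma \ref{global}(a) and \eqref{big}, $S$ lies in the ball of radius $\rho_1$. If $\|x^k\|\ge\rho_1$, the same lemma and $P_\I\le|\I|/2$ give $\|x^{k+1}\|\ge\frac14(2-\bar\alpha)\|x^k\|$. So in every case $\|x^k\|\le C\rho_1$. Since $b_i\ge1$, it follows that $|J(x^k)|\le\|Ax^k\|^2\le Cm/\ell$. By \eqref{rip},
$$
\eta\|A_{J(x^k)}\|^2\le C\big(e^{-\ell}+(\log\ell)/\ell\big)<1,
$$
which contradicts \eqref{slow}.

Almost surely, no $n+1$ of the hyperplanes $\langle a_i,x\rangle=b_i$ have a common point. As $S$ is compact, all points close enough to $S$ violate at most $n$ rows. For these points \eqref{sub} gives $\|A_{J(x)}\|^2\le Cn\ell$, and \eqref{slow} completes the proof.
\end{proof}

\begin{remark}
In this model $\zeta\ge1/n$ and $\|A\|_F^2\asymp mn$. A point just outside one facet shows that $H^2\ge c/n$. Hence both factors in \eqref{old} are at least $1-Cn/m$. Theorem \ref{constant} shows that GRABP-c really is this slow, up to a factor $\ell$. Theorem \ref{tall} shows that GRABP-a is not.
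\end{remark}

\section{Comparison with experimental results}\label{sec4}

We have run no new experiments. The table below reproduces average iteration counts from \cite[Table 3]{ZLX}, for dense Gaussian systems with $m=10n$ and $t=10$.

\begin{center}
\begin{tabular}{l|rrrrrr}
$n$&100&200&300&400&500&600\\ \hline
GRABP-c, $\bar\alpha=1.95$&791.9&921.3&925.4&943.4&943.4&945.4\\
GRABP-a, $w=1$&175.8&205.9&231.7&217.7&220.8&221.6\\
GRABP-a, $w=1.95$&44.2&58.7&67.8&72.9&77.5&83.8
\end{tabular}
\end{center}

The first two rows level off, as one expects of linear convergence to a fixed tolerance. The last row grows by about $15$ each time $n$ doubles, which is consistent with termination after polylogarithmically many steps. In \cite[Table 1]{ZLX}, the ratio between the counts of the first and last methods grows from about $11$ to about $39$ as $m/n$ grows from $8.3$ to $50$. This agrees qualitatively with Theorems \ref{tall} and \ref{constant}.

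These data do not test the theorems directly. The runs were stopped at a relative residual of $10^{-8}$, and our proofs need much larger values of $m/n$.

\section{Conclusions}\label{sec5}

On tall Gaussian systems with a planted interior point, any fixed over-relaxation $w\in(1,2)$ makes GRABP-a an exact method with a polylogarithmic iteration count. GRABP-c on the same systems converges only in the limit, at a rate that deteriorates with $m/n$. On underdetermined Gaussian systems, the worst-case iteration count of GRABP-a is $\Theta(\log^2m)$.

Several questions remain. Our constants are large and depend on $t$, so the results do not cover moderate ratios $m/n$ or a growing number of blocks. The endpoints $w=1$ and $w=2$ are not treated. Finally, the lower bound in Theorem \ref{fat} uses a right-hand side adapted to $A$. We do not know whether the term $\log m\log n$ is needed when the slacks are independent of $A$.

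\begin{thebibliography}{99}

\bibitem{AVZ} P. Abdalla, R. Vershynin, and G. Zou. Feasibility correction in linear programs. arXiv:2609.36192, 2026.

\bibitem{Agmon} S. Agmon. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6:382--392, 1954.

\bibitem{BW} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40:A592--A606, 2018.

\bibitem{BOT} M. Bakhshi, J. Ostrowski, and K. Tikhomirov. On the optimal objective value of random linear programs. arXiv preprint, 2024.

\bibitem{BT} H. H. Bauschke and T. T. Tung. Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265, 2026.

\bibitem{PACA} R. Behling, Y. Bello-Cruz, A. Iusem, D. Liu, and L.-R. Santos. A finitely convergent circumcenter method for the convex feasibility problem. arXiv:2308.09849, 2023.

\bibitem{CRT} E. J. Cand\`es, J. K. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59:1207--1223, 2006.

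\bibitem{DHN} J. A. De Loera, J. Haddock, and D. Needell. A sampling Kaczmarz--Motzkin algorithm for linear feasibility. \emph{SIAM J. Sci. Comput.}, 39:S66--S87, 2017.

\bibitem{Goffin80} J.-L. Goffin. The relaxation method for solving systems of linear inequalities. \emph{Math. Oper. Res.}, 5:388--414, 1980.

\bibitem{Goffin82} J.-L. Goffin. On the non-polynomiality of the relaxation method for systems of linear inequalities. \emph{Math. Programming}, 22:93--103, 1982.

\bibitem{GBH} V. Guigues, R. Behling, and A. W. Henarejos. Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination. arXiv:2610.13713, 2026.

\bibitem{HI} S. Hwang and H. Ikeda. Force balance controls the relaxation time of the gradient descent algorithm in the satisfiable phase. arXiv:1910.07307, 2019.

\bibitem{Kiwiel} K. C. Kiwiel. Block-iterative surrogate projection methods for convex feasibility problems. \emph{Linear Algebra Appl.}, 215:225--259, 1995.

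\bibitem{KRZ} V. I. Kolobov, S. Reich, and R. Zalas. Finitely convergent iterative methods with overrelaxations revisited. arXiv:2102.00471, 2021.

\bibitem{LL} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.}, 35:641--654, 2010.

\bibitem{MS} T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.}, 6:393--404, 1954.

\bibitem{Nec19} I. Necoara. Faster randomized block Kaczmarz algorithms. \emph{SIAM J. Matrix Anal. Appl.}, 40:1425--1452, 2019.

\bibitem{Nec22} I. Necoara. Stochastic block projection algorithms with extrapolation for convex feasibility problems. \emph{Optim. Methods Softw.}, 37, 2022.

\bibitem{Polyak} B. T. Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.}, 9:14--29, 1969.

\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012.

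\bibitem{YM} K. Yang and K. G. Murty. New iterative methods for linear inequalities. \emph{J. Optim. Theory Appl.}, 72:163--185, 1992.

\bibitem{ZCWZ} L. Zhang, H. Chen, H. Wang, and H. Zhang. Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems. arXiv:2603.29348, 2026.

\bibitem{ZLX} L. Zhu, Y. Lei, and J. Xie. A greedy randomized average block projection method for linear feasibility problems. arXiv:2211.10331, 2022.

\end{thebibliography}

\end{document}
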